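# The loss from computing moment bounds one variable at a time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expectation of a convex Lipschitz function of $N$ independent random variables, with known means and bounds on the variances, can be bounded by solving one-dimensional moment problems in succession. We measure the loss against the sharp bound by the factor by which the standard deviations must be inflated to account for it. For a prescribed order of integration, the worst-case factor is asymptotic to $\sqrt{\frac12\ln N}$. It falls to order $(\ln N)^{1/4}$ if each step is averaged over the choice of variable, and no rule for choosing the variables gains more than a further $O(\sqrt{\ln\ln N})$. For a prescribed order and any closed convex class of centered laws with bounded variance, we find the exact limit of the factor.

*Key words.* Generalized moment problems, stochastic programming, independence, convex order.

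## 1. Introduction: The iterated moment problem

Consider the problem

$$\text{find } P_1,\dots,P_N\in\mathscr P \text{ such that } \int v(\xi)\,P_1(d\xi_1)\cdots P_N(d\xi_N)\text{ is maximized,}\tag{1.1}$$

where $v:R^N\to R$ is convex and Lipschitz and $\mathscr P$ expresses what is known about each marginal. Its value $\Pi(v)$ is the sharp upper bound on the expectation of $v$ for independent variables. Throughout, $\mathscr P$ is a nonempty, convex, weakly closed subset of the compact class

$$\mathscr P_2:=\{\text{laws on } R \text{ with mean } 0 \text{ and variance at most } 1\}.$$

Other means and variances can be absorbed into $v$.

Problem (1.1) is not convex. In their example of a recourse problem, Birge and Wets [3, §5] exploit independence in another way. They bound the integral over one variable by a moment problem, with the other variable held fixed, and then treat the result by a second moment problem. This lowers their bound from 8.98 to 8.12. We ask how much of the benefit of independence such a procedure can miss, and whether the order of integration matters.

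Write $[N]=\{1,\dots,N\}$ and set $v_{[N]}=v$. For $S\subset[N]$, $x\in R^S$ and $i\notin S$, let

$$v_S^i(x):=\sup_{P\in\mathscr P}\int v_{S\cup\{i\}}(x,s)\,P(ds).\tag{1.2}$$

There are three natural ways to complete this recursion:

- take $v_S=v_S^i$ for the smallest $i\notin S$;
- take $v_S$ to be the average of the $v_S^i$ over $i\notin S$;
- take $v_S$ to be their pointwise minimum.

Denote the resulting numbers $v_\emptyset$ by $U_{\rm ord}(v)$, $U_{\rm av}(v)$ and $U_{\min}(v)$. All three are upper bounds on $\Pi(v)$. The first is the procedure of [3], with each moment problem solved exactly. The last is at least as good as every order of integration, even one that depends on $v$ and on the values of the outer variables. The *loss* of each bound is

$$\gamma_\bullet(N):=\inf\{\gamma\ge1:\ U_\bullet(v)\le\Pi(v(\gamma\,\cdot))\text{ for all convex Lipschitz } v \text{ on } R^N\}.\tag{1.3}$$

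For nonnegative sublinear $v$, the inequality in (1.3) reads $U_\bullet(v)\le\gamma\Pi(v)$. All our lower bounds use polyhedral functions of this kind.

Table 1 lists the results for $\mathscr P_2$. For general $\mathscr P$, Theorem 4.4 shows that $\gamma_{\rm ord}(N)$ increases to the least factor by which a single member of $\mathscr P$ must be dilated to dominate all the others in the convex order.

**Table 1.** *Loss for $\mathscr P=\mathscr P_2$ and large $N$; $c$ and $C$ are positive absolute constants.*

| Bound | Loss | Source |
|---|---|---|
| Independence ignored | between $\sqrt N$ and $2\sqrt N$ | §5 |
| Prescribed order | $(1+o(1))\sqrt{\frac12\ln N}$ | Theorems 2.2, 4.3 |
| Averaged | between $c(\ln N)^{1/4}$ and $C(\ln N)^{1/4}$ | Theorems 3.1, 4.5 |
| Best choice at every step | between $c(\ln N)^{1/4}/\sqrt{\ln\ln N}$ and $C(\ln N)^{1/4}$ | Theorems 3.1, 4.5 |

The functional $U_{\rm ord}$ is familiar under other names. It expresses independence in Peng's theory of sublinear expectations [11], where its dependence on the order was studied by Hu [7]. It is also the nested functional of distributionally robust optimization; see Shapiro [15] and Pichler and Shapiro [12]. Xin and Goldberg [17] show that static and nested formulations can differ in inventory models with moment constraints. On the other hand, nothing is lost for the classes of Madansky [10] and of Ben-Tal and Hochman [2]. We know of no earlier determination of the size of the loss, or of the effect of the order on it.

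A related comparison is the adaptivity gap of stochastic probing [6], [9], where the distributions are fixed and a policy selects the variables to observe. From that literature we take the idea of rewarding adaptivity by a maximum over the paths of a tree. In our problem the nonadaptive competitor may choose arbitrary heavy-tailed laws, and §4 has to control all of them at once.

## 2. A prescribed order

We interpret (1.2) by revealing the coordinates one at a time. A *strategy* assigns a law in $\mathscr P$ to each history and each unrevealed coordinate. When that coordinate is called, it is drawn from this law. Let $\xi$ be the resulting vector.

By backward induction, $U_{\rm ord}(v)$ is the supremum of $Ev(\xi)$ over strategies when the coordinates are called in their natural order. The same holds for $U_{\rm av}(v)$ when each call is uniform among the unrevealed coordinates. If each call is a minimizing index, then $U_{\min}(v)\ge Ev(\xi)$ for every strategy. The functions $v_S$ are Lipschitz, so measurability causes no difficulty.

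Write $X\preceq Y$ if $Ev(X)\le Ev(Y)$ for all convex Lipschitz $v$. We use three standard facts.

- If $X$ is a conditional expectation of $Y$, then $X\preceq Y$.
- For centered real variables, $X\preceq Y$ if and only if $E(X-t)_+\le E(Y-t)_+$ for all $t$ [14, Theorem 3.A.1].
- If each $\xi_i$ is conditionally $\preceq Z$ given the past, then $\xi\preceq(Z_1,\dots,Z_N)$, where the $Z_i$ are independent copies of $Z$; see, e.g., [5, Theorem 19].

In this section and the next, $\mathscr P=\mathscr P_2$. For a centered random vector $X$ put

$$\|X\|_*:=\inf\{\gamma>0:\ Ev(X/\gamma)\le\Pi(v)\text{ for all convex Lipschitz }v\}.$$

This quantity is monotone for $\preceq$. It is subadditive because the functions $v$ are convex. It is at most $\sigma$ if, conditionally on some sigma-field, the coordinates of $X$ are independent and centered with variances at most $\sigma^2$. To bound the loss it suffices to bound $\|\xi\|_*$ for every strategy.

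**Lemma 2.1.** *Let $X$ be centered and let $m$ be the number of its nonzero coordinates. If $E[mX_i^2]\le\sigma^2$ for all $i$, then $\|X\|_*\le2\sigma$.*

*Proof.* Obtain $W$ by keeping one nonzero coordinate of $X$, chosen uniformly, and multiplying it by $m$. Set $W=0$ if $m=0$. Then $X\preceq W$, $EW_i=0$ and $EW_i^2\le\sigma^2$. The numbers $p_i=\Pr(W_i\ne0)$ have sum at most 1.

Let $\eta$ have independent coordinates distributed as the $W_i$. We use a selection rule of Alaei [1]. Scan $i=1,\dots,N$. If nothing has yet been selected and $\eta_i\ne0$, select $i$ with probability $1/(2-\sum_{j<i}p_j)$. By induction, $i$ is selected with probability $p_i/2$.

Let $W'$ retain only the selected coordinate of $\eta$, if there is one. The rule looks only at which coordinates vanish, and each $\eta_j$ remains centered given that information. Hence $E[\eta\mid W']=W'$. Also $W'$ has the law of $W$ times an independent fair 0–1 variable. Thus $W/2\preceq W'\preceq\eta$. ∎

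Next let $\mathscr P_{2,R}$, $R\ge1$, consist of the laws in $\mathscr P_2$ carried by $[-R,R]$. The function $\pi(t)=\sup E(X-t)_+$, with the supremum over this class, is convex. It equals $-t$ for $t\le-R$ and $0$ for $t\ge R$. So $\pi(t)=E(Z_R-t)_+$ for a symmetric variable $Z_R$ on $[-R,R]$, the least upper bound of the class for $\preceq$. This construction is well known in risk theory [8].

For $0\le t\le R$,

$$\pi(t)=\frac{b-t}{1+b^2},\qquad b=\min\{R,\ t+\sqrt{1+t^2}\}.$$

Indeed, the centered law on $\{b,-1/b\}$ attains this value, and the parabola $(b-t)(x+1/b)^2/(b+1/b)^2$ majorizes $(x-t)_+$ on $[-R,R]$. Integration gives

$$EZ_R^2=4\int_0^R\pi(t)\,dt=1+\ln R.\tag{2.1}$$

Now fix a strategy. Put $Y_i=\xi_i1\{|\xi_i|>\sqrt N\}$, and let $\bar Y_i$ be its conditional mean given the past, so that $|\bar Y_i|\le N^{-1/2}$. The coordinates of $\xi-Y+\bar Y$ have conditional laws in $\mathscr P_{2,2\sqrt N}$. By (2.1),

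$$\|\xi-Y+\bar Y\|_*\le\big(1+\ln(2\sqrt N)\big)^{1/2}.$$

When coordinate $i$ is called, the conditional means of $Y_i^2$ and $1\{Y_i\ne0\}$ are at most $1$ and $1/N$. Hence $E[Y_i^21\{Y_j\ne0\}]\le1/N$ for $j\ne i$. To see this, replace each factor by its bound until its coordinate is revealed; the product is then a supermartingale. If $m(Y)$ counts the nonzero coordinates of $Y$, it follows that

$$E[m(Y)Y_i^2]\le2.\tag{2.2}$$

Let $X$ equal $2Y$ or $-2\bar Y$ according to a fair coin. Then $X$ is centered, $Y-\bar Y\preceq X$, and $E[m(X)X_i^2]\le4+2$. Lemma 2.1 gives $\|Y-\bar Y\|_*\le2\sqrt6<5$. This proves the following bound.

**Theorem 2.2.** *For $\mathscr P=\mathscr P_2$ and every $N$,*
$$\gamma_{\rm ord}(N)\le\big(1+\ln(2\sqrt N)\big)^{1/2}+5.$$

## 3. Averaging over the order

A strategy has about $\ln N$ relevant scales to choose from for each coordinate. When the calls are random, it faces a dilemma. If its intended scale for a coordinate changes slowly, that scale can be predicted. If it changes quickly, the time of the call selects the scale almost at random. We make both alternatives precise with one coupling.

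We first reduce to a discrete family. For $k\ge0$, let $\nu_k$ put mass $4^{-k}/2$ at each of $\pm2^k$ and the rest at 0. Let $X,X'$ be independent with the same law in $\mathscr P_2$, and put $V=(X-X')/3$, so that $X/3\preceq V$.

Let $k\ge0$ be least with $2^k\ge|V|$. Replace $V$ by $2^k\operatorname{sign}V$ with probability $2^{-k}|V|$, and by 0 otherwise. The new variable dominates $V$, is symmetric, and has second moment at most $E|V|+2EV^2<1$. Its law is therefore a mixture of the $\nu_k$ and the point mass at 0, and the latter is $\preceq\nu_0$.

The averaged recursion preserves convexity. By induction, $U_{\rm av}(v)$ is thus at most the supremum of $Ev(3\xi)$ over strategies that use only the laws $\nu_k$. Fix such a strategy. It has finitely many reachable histories.

Let $N\ge2$ and $L=\lceil\log_4N\rceil$. Let $Y$ retain the coordinates of $\xi$ that were drawn from some $\nu_k$ with $k\ge L$. This vector is centered and satisfies (2.2), by the same argument as before. Hence

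$$\|Y\|_*\le2\sqrt2.\tag{3.1}$$

We may suppose that the coordinates are called at independent exponential times of mean 1. For $s=0,1,\dots$, let $\xi^{(s)}$ retain those that are called in $(s,s+1]$ and drawn from some $\nu_k$ with $k<L$. Then $\xi=Y+\sum_s\xi^{(s)}$.

Fix $s$ and measure time from $s$. We generate the process on $[0,1]$ as follows. Take variables $\tau_{ik}$, exponential of mean 1, and $Z_{ik}$, of law $\nu_k$, all independent of each other and of the earlier history. Let $c_{ik}(t)$ be the amount of time in $[0,t]$ during which $i$ is unrevealed and the strategy prescribes $\nu_k$ for it. When $c_{ik}$ reaches $\tau_{ik}$, reveal coordinate $i$ with the value $Z_{ik}$.

Let $\mathscr F_t$ be the history up to time $t$, including the times of the calls. By lack of memory, the variables $\tau_{ik}-c_{ik}(t)$ and $Z_{ik}$ belonging to unrevealed $i$ are independent given $\mathscr F_t$ and have their original laws. Each unrevealed coordinate is therefore called at rate 1, and the process has the required distribution.

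Choose an integer $T\ge1$ and put $q=1/T$. Define

$$I^0_{ik}=(0,q],\qquad I^j_{ik}=\big(c_{ik}((j-1)q)+q,\ c_{ik}(jq)+q\big]\quad(1\le j<T),$$

and

$$\eta^j_i=1\{i\text{ is unrevealed at time }jq\}\sum_{k<L}Z_{ik}\,1\{\tau_{ik}\in I^j_{ik}\}.\tag{3.2}$$

The function $c_{ik}$ grows by at most $q$ in time $q$. So $I_{ik}^j$, which is known at time $jq$, lies to the right of $c_{ik}(jq)$. For fixed $i,k$, these intervals are disjoint and cover $(0,c_{ik}(1)]$.

It follows that every $Z_{ik}$ that enters $\xi^{(s)}$ occurs exactly once in $\sum_j\eta^j$. The unused $Z_{ik}$ are centered given $\mathscr F_1$ and all the $\tau_{ik}$. Conditioning on this information gives

$$\xi^{(s)}\preceq\eta^0+\dots+\eta^{T-1}.\tag{3.3}$$

For $j\ge1$, the coordinates of $\eta^j$ are independent and centered given $\mathscr F_{jq}$. Their conditional variances are at most

$$\sum_k|I^j_{ik}|=\sum_k\big(c_{ik}(jq)-c_{ik}((j-1)q)\big)\le q.$$

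The coordinates of $\eta^0$ are unconditionally independent and centered. Their variances are at most $e^{-s}Lq$, because each coordinate survives to the start of the period independently with probability $e^{-s}$.

Put $x=e^{-s}L$ and $T=\lceil\sqrt x\rceil$. From (3.3) we obtain

$$\|\xi^{(s)}\|_*\le\sqrt{x/T}+\frac{T-1}{\sqrt T}\le2x^{1/4}.$$

The series $\sum_s\xi^{(s)}$ converges in mean, so we may add these estimates and (3.1). Restoring the factor 3, we arrive at the following theorem.

**Theorem 3.1.** *For $\mathscr P=\mathscr P_2$ and $N\ge2$,*
$$\gamma_{\min}(N)\le\gamma_{\rm av}(N)\le28\lceil\log_4N\rceil^{1/4}+9.$$

## 4. Functions with large loss

One construction gives all the lower bounds. Let $X$ have law $P\in\mathscr P_2$, and let $g_P$ be the nonincreasing rearrangement of $X_+$ on $(0,1)$. For $0<u\le1$ put

$$\Lambda(P,u):=u^{-1/2}\int_0^ug_P=u^{-1/2}\min_{\theta\ge0}\{u\theta+E(X-\theta)_+\}.\tag{4.1}$$

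The second expression is the usual formula for a tail mean [13]. It shows that $\Lambda$ is concave and upper semicontinuous in $P$. The two-point law with mass $u$ at $\sqrt{(1-u)/u}$ and with mean 0 has variance 1 and gives $\Lambda=\sqrt{1-u}$.

Suppose $u_1,\dots,u_J\in(0,1]$ form a geometric progression with ratio $e^{-\beta}$, $\beta>0$. The functions $u_j^{-1/2}1_{(0,u_j)}$ have inner products $e^{-\beta|j-j'|/2}$. By the Cauchy–Schwarz inequality,

$$\sum_{j=1}^J\Lambda(P,u_j)\le\big(J\coth(\beta/4)\,EX_+^2\big)^{1/2}.\tag{4.2}$$

The construction has $K$ *chains*, each with $T$ *stages*. Its data are a density $\rho\in(0,1]$, *pools* $G_1,\dots,G_T\subset[N]$ of sizes $n_t$, real capacities $m_{kt}$, and an integer $M$. With $m_{k0}=1$ and $M_0$ a large absolute constant, we require

$$M\ge\max\{M_0,\ KT,\ 1/\rho,\ \ln(N+1)\},\qquad M^{20}m_{k,t-1}\le m_{kt}\le\rho n_t.\tag{4.3}$$

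A *node* of chain $k$ at stage $t$ is a sequence $a=(k;B_1,\dots,B_{t-1})$ with $B_s\subset G_s$ and $|B_s|\le m_{ks}$. Its pool is $G_t$. The number of these nodes is at most

$$\prod_{s<t}(N+1)^{m_{ks}}\le\exp(2M^{-19}m_{kt}).\tag{4.4}$$

To each node $a$ we attach a subset $A(a)$ of its pool. We do this so that any $r\le M$ distinct nodes with a common pool $G$, of size $n$, satisfy

$$\Big|\,\big|G\setminus(A(a_1)\cup\dots\cup A(a_r))\big|-(1-\rho)^rn\,\Big|\le M^{-8}n.\tag{4.5}$$

Such sets exist. Include each element in each set independently with probability $\rho$. By Hoeffding's inequality, a given family violates (4.5) with probability at most $2\exp(-2M^{-16}n)$. By (4.4), each pool has at most $(2M)^M\exp(2M^{-18}n)$ families. There are at most $M$ pools and $n\ge M^{20}$, so the total probability of failure is less than 1.

A *path* of chain $k$ is a sequence $(B_1,\dots,B_T)$ with $B_t\subset A(k;B_1,\dots,B_{t-1})$ and $|B_t|\le m_{kt}$. Write $x(B)=\sum_{i\in B}x_i$ and define

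$$Q_k(x):=\max_{\text{paths}}\sum_{t=1}^T\frac{x(B_t)}{d_{kt}},\qquad d_{kt}:=\sqrt{\rho n_tm_{kt}}.\tag{4.6}$$

This function is nonnegative, sublinear and polyhedral. A strategy can concentrate a suitable law on the set $A(a)$ that its path has reached. The next lemma shows that a product measure gains at most a bounded amount from trying to do so.

**Lemma 4.1.** *Let $\eta$ have independent coordinates with laws in $\mathscr P_2$, and let $P_t$ be the average of these laws over $G_t$. Then*
$$EQ_k(\eta)\le\sum_{t=1}^T\Lambda\Big(P_t,\frac{m_{kt}}{\rho n_t}\Big)+2.$$

*Proof.* Fix a stage, drop the indices $k,t$, and write $\Lambda=\Lambda(P,m/\rho n)$. For $\theta>0$ and $i\in G$ let $V_i=(\eta_i-\theta)_+$. Then $y_i:=EV_i\le1/(4\theta)$. For every node $a$ of this chain and stage, and every $B\subset A(a)$ with $|B|\le m$,

$$\eta(B)\le m\theta+y(A(a))+\Delta_\theta,\qquad\Delta_\theta:=\max_a|(V-y)(A(a))|.\tag{4.7}$$

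If there are $H$ such nodes, symmetrization and the maximal inequality for Rademacher sums [4] give $E\Delta_\theta\le2\sqrt{2\ln(2H)}\,E(\sum_iV_i^2)^{1/2}$. Since $EV_i^2\le1$ and $\sqrt{nm}\le\sqrt M\,d$, it follows from (4.4) that

$$E\Delta_\theta\le5M^{-9}d.\tag{4.8}$$

We use two thresholds. First, (4.5) gives $|A(a)|\le2\rho n$. With $\theta'=\sqrt{\rho n/2m}$, inequality (4.7) yields, at every node,

$$\eta(B)\le\sqrt2\,d+\Delta_{\theta'}.\tag{4.9}$$

Second, take $\theta=\theta^*+M^{-2}\sqrt{n/m}$, where $\theta^*$ attains the minimum in (4.1). Then $m\theta+\rho\,y(G)\le d\Lambda+M^{-2}\sqrt{nm}$. Call $a$ *exceptional* if

$$y(A(a))>\rho\,y(G)+M^{-2}\sqrt{nm}.$$

At every other node,

$$\eta(B)\le d(\Lambda+2M^{-3/2})+\Delta_\theta.\tag{4.10}$$

To count the exceptional nodes, let $f_a=1_{A(a)}-\rho1_G$. Then $|f_a|^2\le n$, and (4.5) gives $|f_a\cdot f_b|\le3M^{-8}n$ for $a\ne b$. Moreover $|y|\le\sqrt n/(4\theta)\le M^2\sqrt m/4$. If there are $r\ge1$ exceptional nodes, summing $f_a\cdot y$ over them gives

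$$rM^{-2}\sqrt{nm}<\big(rn+3r^2M^{-8}n\big)^{1/2}M^2\sqrt m/4.$$

Hence $r<M^8/13$.

Taking all stages together, the chain has at most $M^9$ exceptional nodes, and they are not random. For such a node $a=(k;B_1,\dots,B_{t-1})$ put $\phi_a=\sum_{s<t}\eta(B_s)/d_{ks}$. Its $L^2$ norm is at most $\sum_s(\rho n_s)^{-1/2}\le M^{-9}$. Therefore $E\max_a|\phi_a|\le M^{-4}$.

Now take any path, and consider the last exceptional node $a$ on it. The earlier stages contribute $\phi_a$. Bound the stage of $a$ by (4.9) and all later stages by (4.10). If the path has no exceptional node, use (4.10) throughout. Since $\Lambda\ge0$, these estimates and (4.8) give

$$EQ_k(\eta)\le\sum_t\Lambda\Big(P_t,\frac{m_{kt}}{\rho n_t}\Big)+\sqrt2+2M^{-1/2}+10M^{-8}+M^{-4}.$$

This proves the lemma when $M_0$ is large enough. ∎

For a prescribed order we use consecutive pools. Choose levels $u_k\in[u_*,1]$, where $u_*>0$, signs $\sigma_k=\pm1$ and weights $\alpha_k\ge0$, for $k=1,\dots,K$. Let $\Lambda_k(P)$ be the value of (4.1) at level $u_k$ for the law of $\sigma_kX$. Put $\Lambda_k^*=\sup_{P\in\mathscr P}\Lambda_k(P)$.

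**Proposition 4.2.** *Suppose $T\ge4$, $M\ge\max\{M_0,KT,\ln(N+1)\}$ and $N\ge4KTM^{20T}/u_*$. Then there is a nonnegative polyhedral sublinear function $Q$ on $R^N$ such that*
$$U_{\rm ord}(Q)\ge(T-3)\sum_k\alpha_k\Lambda_k^*,\qquad\Pi(Q)\le T\sup_{P\in\mathscr P}\sum_k\alpha_k\Lambda_k(P)+2\sum_k\alpha_k.$$

*Proof.* Take $\rho=1/(KT)$. Let the $G_t$ be consecutive blocks of sizes $n_t=KT\lceil1/u_*\rceil M^{20t}$, and let $m_{kt}=u_k\rho n_t$. The blocks fit into $[N]$, and (4.3) holds. Put $Q(x)=\sum_k\alpha_kQ_k(\sigma_kx)$. The bound on $\Pi(Q)$ follows from Lemma 4.1, since the averages $P_t$ belong to $\mathscr P$.

For the other bound, fix laws $P^1,\dots,P^K\in\mathscr P$. At the start of block $t$, each chain $k$ has reached a node $a_k$. Let $A'_k$ consist of the elements of $A(a_k)$ that lie in no other $A(a_j)$. By (4.5),

$$2\rho n_t\ge|A_k'|\ge\big(\rho(1-\rho)^{K-1}-2M^{-8}\big)n_t\ge(1-2/T)\rho n_t.$$

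Draw the coordinates in $A'_k$ from $P^k$, and all remaining coordinates from a fixed law in $\mathscr P$. Extend chain $k$ by a set $B_t\subset A_k'$ of size at most $m=m_{kt}$ that maximizes $\sigma_k\xi(B_t)$.

To estimate this maximum, write $(\sigma_k\xi_i)_+=g(\omega_i)$, with $g$ nonincreasing and the $\omega_i$ independent and uniform on $(0,1)$. Mark $i\in A'_k$ if $\omega_i<u_k$. The number $D$ of marked indices is binomial, with mean between $(1-2/T)m$ and $2m$. Thus

$$E\min\{D,\lfloor m\rfloor\}\ge(1-2/T)m-1-\sqrt{2m}\ge(1-3/T)m.$$

Keep the first $\min\{D,\lfloor m\rfloor\}$ marked indices and discard those with $\sigma_k\xi_i<0$. Given the marks, each of these indices contributes $u_k^{-1/2}\Lambda_k(P^k)$ in expectation. Since $mu_k^{-1/2}=d_{kt}$, the stage contributes at least $(1-3/T)\Lambda_k(P^k)$ to the expectation of (4.6). Sum over stages and chains, and optimize the $P^k$. ∎

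**Theorem 4.3.** *For $\mathscr P=\mathscr P_2$, $\gamma_{\rm ord}(N)=(1+o(1))\sqrt{\frac12\ln N}$ as $N\to\infty$.*

*Proof.* Put $\ell=\ln N$, $J=\lfloor\ell^2-\ell^{7/4}\rfloor$, $T=\lceil\ell^{2/3}\rceil$ and $M=\lceil\ell^3\rceil$. Use the levels $e^{-j/\ell}$, $1\le j\le J$, each with both signs and with weight 1. Thus $K=2J$.

We have $Nu_*\ge\exp(\ell^{3/4})$, whereas $4KTM^{20T}=\exp(O(\ell^{2/3}\ln\ell))$. So Proposition 4.2 applies for large $N$. The two-point laws give $\sum_k\Lambda_k^*\ge2(J-\ell)$. By (4.2), applied to $X$ and $-X$,

$$\sum_k\Lambda_k(P)\le\big(2J\coth(1/(4\ell))\big)^{1/2}=(1+o(1))\sqrt{8\ell^3}.$$

Since $K=o(T\ell^{3/2})$, we get $U_{\rm ord}(Q)/\Pi(Q)\ge(1-o(1))\sqrt{\ell/2}$. Theorem 2.2 gives the reverse inequality. ∎

For a general class define

$$\kappa(\mathscr P):=\inf\{\gamma\ge1:\text{ some } Y \text{ with law in }\mathscr P\text{ satisfies } X\preceq\gamma Y\text{ for all } X \text{ with law in }\mathscr P\},$$

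with $\inf\emptyset=\infty$.

**Theorem 4.4.** *Let $\mathscr P\subset\mathscr P_2$ be nonempty, convex and weakly closed. Then $\gamma_{\rm ord}(N)$ is nondecreasing and converges to $\kappa(\mathscr P)$. Moreover, $U_{\rm ord}(v)=\Pi(v)$ for all $N$ and all convex Lipschitz $v$ if and only if $\mathscr P$ has a greatest element for $\preceq$.*

*Proof.* Monotonicity follows by adding dummy variables. If $\gamma Y$ dominates the class, the third fact in §2 gives $U_{\rm ord}(v)\le\Pi(v(\gamma\,\cdot))$. Thus $\gamma_{\rm ord}(N)\le\kappa(\mathscr P)$, and a greatest element makes the bound exact.

Conversely, suppose $\gamma=\sup_N\gamma_{\rm ord}(N)$ is finite. By continuity, the inequality in (1.3) holds at $\gamma$. Fix finitely many levels, signs and weights. For each $T\ge4$, Proposition 4.2 applies when $M$ is large and $N=\lceil4KTM^{20T}/u_*\rceil$. Letting $T\to\infty$ gives

$$\sup_{P\in\mathscr P}\sum_k\alpha_k\big(\gamma\Lambda_k(P)-\Lambda_k^*\big)\ge0\quad\text{for all }\alpha\ge0.$$

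The $\Lambda_k$ are concave and upper semicontinuous on the compact convex set $\mathscr P$. The minimax theorem [16] therefore provides one $P$ with $\gamma\Lambda_k(P)\ge\Lambda_k^*$ for all $k$. By compactness, a single law does this for all levels and both signs. Let $Y$ have that law.

For $\theta\ge0$ and $X$ of law $P$, we have $E(X-\theta)_+=\sup_u\{\sqrt u\,\Lambda(P,u)-u\theta\}$. Consequently every $X$ with law in $\mathscr P$ satisfies

$$E(\pm X-\theta)_+\le E(\pm\gamma Y-\theta)_+\quad\text{for all }\theta\ge0.$$

The means vanish, so $X\preceq\gamma Y$. Thus $\kappa(\mathscr P)\le\gamma$. If $\gamma=1$, the law of $Y$ is a greatest element. ∎

When the order is not known in advance, we let all stages share one pool and give each pair $(k,t)$ its own scale.

**Theorem 4.5.** *For $\mathscr P=\mathscr P_2$, there is an absolute constant $c>0$ such that, for all large $N$,*
$$\gamma_{\rm av}(N)\ge c(\ln N)^{1/4},\qquad\gamma_{\min}(N)\ge c\,\frac{(\ln N)^{1/4}}{\sqrt{\ln\ln N}}.$$

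*Proof.* With $\ell=\ln N$, take

$$K=T=\lfloor\sqrt{\ell/2}\rfloor,\quad M=\lceil2\ell\rceil,\quad G_t=[N],\quad m_{kt}=e^{k+Kt},\quad\rho=\lambda/K.$$

Here $\lambda=8$ for the first inequality and $\lambda=2\ln(8KT)$ for the second. Since $e^K\ge M^{20}$ and $m_{kt}\le e^K\sqrt N$, condition (4.3) holds for large $N$.

Let $Q=\sum_kQ_k$. All the averages $P_t$ coincide, and the $KT$ numbers $m_{kt}/\rho N$ form a geometric progression with ratio $e$. Lemma 4.1 and (4.2) give

$$\Pi(Q)\le\sqrt{KT\coth(1/4)}+2K\le5K.\tag{4.11}$$

We now describe a strategy. Each chain starts at its stage 1 node. When coordinate $i$ is called, assign it to the first unfinished chain whose current set $A(a)$ contains $i$. If there is none, put $\xi_i=0$.

Let $n_0=\lfloor N/(4KT)\rfloor$. A coordinate assigned to chain $k$ at stage $t$ is drawn from the centered two-point law with mass $p=m_{kt}/n_0$ at $\sqrt{(1-p)/p}$. Call this positive value a *hit*. A stage is complete after $n_0$ assignments. We then let $B_t$ consist of its hits, keeping at most $\lfloor m_{kt}\rfloor$, and move the chain to its next node.

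The $n_0$ outcomes for each pair $(k,t)$ may be sampled in advance. By Chebyshev's inequality, with probability at least $1-4M^{-19}$ every sample has at least $m_{kt}/2$ hits. On that event, since $p\le1/2$, each completed stage contributes to (4.6) at least

$$\frac{m_{kt}}{2d_{kt}}\sqrt{\frac{n_0}{2m_{kt}}}=\sqrt{\frac{n_0}{8\rho N}}\ge\frac1{6\sqrt{\lambda T}}.\tag{4.12}$$

Call a step *idle* if more than $K/2$ chains are unfinished and the coordinate called is not assigned. While more than $K/2$ chains are unfinished, (4.5) shows that their current sets miss at most $2e^{-\lambda/2}N$ coordinates. There are two cases.

- Suppose the calls are uniform and $\lambda=8$. Each of the first $\lceil N/2\rceil$ steps is idle with probability at most $4e^{-4}$. By Markov's inequality, with probability at least $4/5$ no more than $N/4$ of them are idle.
- Suppose the calls follow an arbitrary rule and $\lambda=2\ln(8KT)$. The collection of current nodes takes at most $KT$ values before all chains finish. So there are at most $2KTe^{-\lambda/2}N=N/4$ idle steps.

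If no more than $N/4$ of the first $\lceil N/2\rceil$ steps are idle, at least $K/2$ chains finish. Otherwise at least $N/4\ge KTn_0$ coordinates would have been assigned, and this would finish every chain.

In both cases, (4.12) gives $Q(\xi)\ge K\sqrt{T/\lambda}/12$ with probability at least $3/4$. Since $Q\ge0$, comparison with (4.11) shows that the loss is at least $\sqrt{T/\lambda}/80$. ∎

## 5. Examples

*Independence ignored.* Suppose we maximize over all joint laws with marginals in $\mathscr P_2$. Lemma 2.1, with $m\le N$, shows that the loss is at most $2\sqrt N$. For $v(x)=|x_1+\dots+x_N|$, equal random signs give the value $N$, while $\Pi(v)\le\sqrt N$. So the loss is at least $\sqrt N$.

*Piecewise linear constraints.* On a bounded interval, the laws with a given mean have a greatest element [10]. So do the laws with a given mean and mean absolute deviation [2]. For centered laws, a constraint on the "absolute value" approximant of [3, §4] is a constraint on the mean absolute deviation. After scaling, these classes have $\kappa=1$. Theorem 4.4 shows that having a greatest element is the only way for iteration to be exact in every dimension.

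*Variance and range.* For $\mathscr P_{2,R}$, the variable $Z_R/\sqrt{1+\ln R}$ belongs to the class, by (2.1). Any $\gamma Y$ that dominates the class dominates $Z_R$, which forces $\gamma^2\ge EZ_R^2$. Hence

$$\lim_{N\to\infty}\gamma_{\rm ord}(N)=\sup_N\gamma_{\rm ord}(N)=\sqrt{1+\ln R}.$$

For variables confined to three standard deviations from their means, the best guarantee valid in every dimension is therefore a factor of about 1.45.

## 6. Applications in stochastic programming

Consider a two-stage linear program with first-stage cost $c(x)$, $x\in D$, and recourse function

$$Q(x,h)=\min\{q\cdot y:\ Wy=h-Ax,\ y\ge0\},$$

assumed finite everywhere. Suppose the $h_i$ are independent, with means $\bar h_i$ and standard deviations at most $\sigma_i$. The function $v_x(\xi)=Q(x,(\bar h_i+\sigma_i\xi_i)_i)$ is convex and Lipschitz. Let $z(\gamma)$ be the minimax value of the program over all product measures with these means and with standard deviations at most $\gamma\sigma_i$. For each of the three bounds, with $\mathscr P=\mathscr P_2$,

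$$z(1)\le\inf_{x\in D}\{c(x)+U_\bullet(v_x)\}\le z(\gamma_\bullet(N)).\tag{6.1}$$

Both $U_{\rm ord}(v_x)$ and $U_{\rm av}(v_x)$ are convex in $x$. Averaging thus retains convexity and reduces the guaranteed inflation from order $(\ln N)^{1/2}$ to order $(\ln N)^{1/4}$.

Every finite polyhedral sublinear function is a recourse function with $N$ rows: take generators of its epigraph as the columns and their costs. The lower bounds of §4 therefore hold within linear recourse problems. They persist if the univariate problems are relaxed further, as they are by the piecewise linear constraints of [3].

These results concern accuracy and not computing time. The averaged recursion involves $2^N$ functions, and the constant in Theorem 3.1 is too large to establish an advantage for moderate $N$. The recourse problems of §4 are not claimed to have polynomial size.

Two questions remain open. One is whether the factor $\sqrt{\ln\ln N}$ in Theorem 4.5 can be removed. The other concerns the best single permutation of the variables, chosen for $v$ before any integration. Theorems 2.2 and 4.5 place its loss between $(\ln N)^{1/4-o(1)}$ and $O((\ln N)^{1/2})$, and we have not determined the exponent.
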